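# Bilinear Edge Composition in Superposition Is Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bind-and-sum embedding stores a graph as a sum of edge codes. Stored graphs are composed by a bilinear operation, such as the matrix product, the Hadamard product or convolution. We determine how accurately an arbitrary bilinear operation can do this when the codes are chosen as well as possible.

Fix $m$, and compose $m$ bounded-degree graphs with $k$ edges each, using any bracketing, any bilinear operation at each step, and any linear maps between steps. Let $V$ be the largest volume $d_0\cdots d_m$, with all $d_i\le k$, of a chain of matrix products that these operations simulate to a fixed small relative error. We prove that the least mean-square error of a path query is $k^{m+o(1)}/V$, provided this error lies between $1/k$ and $1/4$. For $m=2$, the upper and lower bounds differ by a polylogarithmic factor.

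Consequently, the capacity $D^{(m+1)/2m}$ of tensor-product embeddings is optimal up to $D^{o(1)}$ among schemes of dimension $D$. For even $m$, every operation in a scheme attaining it approximately contains the product of square matrices of side $D^{1/2-o(1)}$.

## 1 Introduction

In hyperdimensional computing (HDC), a graph is stored as the superposition of its edge codes. Qiu [1] codes an edge by the tensor product of two random unit vectors in $\mathbb R^d$, so that multiplying embeddings composes edges. With $D=d^2$ parameters, this method composes graphs of about $D^{3/4}$ edges, while the Hadamard product with Rademacher codes handles about $D^{1/2}$. For operations of order $m$, Qiu sketches the capacities $D^{(m+1)/2m}$ and $D^{1/m}$.

These calculations concern particular codes. They leave open whether the advantage belongs to the matrix product itself, or whether some unrelated operation, with well-designed codes, could do as well. We therefore ask **which property of a bilinear operation determines how well it composes edges.**

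There is an obvious way to use an arbitrary operation:

1. Find linear maps under which it approximates a matrix product.
2. Embed the graphs by tensor products of random vertex codes.
3. Use the operation to multiply these embeddings.

Our main result, Theorem 4.1, is that this recipe is nearly optimal in mean square, for all bilinear operations and every fixed order of composition.

The difficulty is that an accurate code need not resemble a matrix product. On $k$ vertices, the tensor it computes may have squared cosine only about $1/k$ with matrix multiplication. We turn this weak correlation into a close approximation of a smaller product, with almost no loss of volume. We then divide the correlation of a whole chain among its steps, with matching matrix sizes.

## 2 Related Work

Tensor binding is due to Smolensky [2], and binding by circular convolution to Plate [3]. Capacity bounds for particular vector symbolic architectures appear in [4, 5]. Garg, Kleinberg and Peng [6] prove bounds over all codes for linear readout of stored features, which is a first-order operation. Our variance calculation in Section 5 is of the kind used for join sketches [7, 8].

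The closest work is in algebraic complexity. Schönhage [9] extracts full matrix products from tensor powers of partial ones; see also Vrana [10]. Our choice of sizes in Section 7 follows Schönhage's idea of compressing an outer index to the number of entries per inner index. Karppa and Kaski [11] and Harris [12] obtain Boolean and approximate products from a defective version of Strassen's algorithm. Alman and Zhang [13] define the *efficacy* of a tensor and use it to find correlated vectors. For $m=2$, our correlation is the squared efficacy once the outputs are optimally rescaled. Our extraction theorem applies to a single copy of an arbitrary tensor and assumes nothing about its rank or support.

In the language of [14], that theorem filters a three-party state into an approximate triangle of maximally entangled pairs. One inequality in its proof is a case of the quantum Finner inequality of Renou et al. [15]. We include a direct proof of that case.

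## 3 Notation and Terminology

All spaces are real and finite-dimensional. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A *contraction* is a linear map with $\|\cdot\|_{op}\le1$. Throughout, $k\ge2$ and $\ell=1+\log_2k$. For numbers $b_i$, we put $b_I=\prod_{i\in I}b_i$.

A tensor of *shape* $n=(n_0,\dots,n_m)$ is a multilinear form
$$S(A_1,\dots,A_m,Q),\qquad A_i\in\mathbb R^{n_{i-1}\times n_i},\quad Q\in\mathbb R^{n_m\times n_0}.$$
Its arguments are called *slots*. Each slot has two *legs*, its row and its column. Each *index* $i\in\{0,\dots,m\}$ owns two legs of size $n_i$, lying in cyclically adjacent slots. Grouping legs by index identifies $S$ with an element of $\bigotimes_i\mathbb R^{n_i\times n_i}$. The matrix product is then
$$M=\operatorname{tr}(A_1\cdots A_mQ)=I\otimes\cdots\otimes I,\qquad \|M\|^2=n_0\cdots n_m.$$
The shape of $M$ will be clear from context. Shapes are compared coordinatewise.

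For a set $I$ of indices, $\operatorname{tr}_IS$ is obtained by taking the trace in each factor $i\in I$. We put $t_I(S)=\|\operatorname{tr}_IS\|^2$. Tracing every index gives $\langle S,M\rangle$. By Cauchy–Schwarz,
$$t_{I\cup\{i\}}(S)\le n_i\,t_I(S).\tag{1}$$

Let $F$ be a matrix with at most $k^2$ rows. Its *dyadic blocks* are obtained by keeping the singular values numbered $\rho,\dots,2\rho-1$, in decreasing order, for $\rho=1,2,4,\dots$. There are at most $2\ell$ blocks, and they sum to $F$. Each is obtained by multiplying $F$ by an orthogonal projection, on whichever side we choose. The block $F'$ with parameter $\rho$ satisfies
$$\operatorname{rank}F'\le\rho,\qquad \|F'\|_{op}^2\le\|F\|^2/\rho.\tag{2}$$

## 4 Composition Method Overview

### 4.1 Rules, Schemes and Codes

A *rule* is a nonzero bilinear map $\circ$, identified with the trilinear form $T(x,y,z)=\langle x\circ y,z\rangle$. A *restriction* of $T$ is obtained by substituting linear maps into its three arguments.

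A *scheme* $\mathcal T$ of order $m$ is a bracketing of $m$ operands, viewed as an ordered binary tree, with a rule at each internal node. A *realization* of $\mathcal T$ is a tensor obtained by choosing linear maps

- from each operand $A_i$ into the rule that receives it,
- from the output of each rule into the next rule, and
- from $Q$ to a vector, which is paired with the final output.

A single rule is a scheme of order two. For $m=1$, every bilinear form counts as a realization. Applying a linear map to a slot of a realization gives another realization.

Fix a degree bound $L\ge1$ and any $N\ge k$. Our graphs are directed graphs on $\{1,\dots,N\}$, with loops allowed, at most $k$ edges, and in- and out-degrees at most $L$. We identify them with their adjacency matrices.

A *code* is a random realization $S$ of shape $(N,\dots,N)$, chosen independently of the graphs. Each operand is thus stored as a sum of edge vectors. These vectors are unrestricted and may differ between operands.

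The query $Q=e_ye_x^T$ asks for the number $(A_1\cdots A_m)_{xy}$ of composed paths from $x$ to $y$. The *error* of a code is
$$\max_{A_1,\dots,A_m,x,y}\ \mathbb E\big[S(A_1,\dots,A_m,e_ye_x^T)-(A_1\cdots A_m)_{xy}\big]^2.$$
Let $\operatorname{err}_k(\mathcal T)$ be its infimum over all codes. This is the variance criterion of [1], with bias also permitted.

### 4.2 Contained Matrix Products

A rule *$\epsilon$-contains* $(a,b,c)$ if it has a realization $S$ of that shape with $\|S-M\|\le\epsilon\|M\|$. Equivalently, after linear encoding and decoding, it multiplies independent standard Gaussian $a\times b$ and $b\times c$ matrices with relative root-mean-square error at most $\epsilon$.

Such a rule also $\epsilon$-contains every smaller shape. To see this, keep independent random subsets of the three indices, of densities $p_0,p_1,p_2$. Then $\|M\|^2$ is multiplied by $p_0p_1p_2$, while each entry of $S-M$ survives with probability at most $p_0p_1p_2$.

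Call $(d_0,\dots,d_m)$ *feasible* for $\mathcal T$ if, whenever a node joins operands $i+1,\dots,h$ with operands $h+1,\dots,j$, its rule $\epsilon$-contains $(d_i,d_h,d_j)$. Define
$$V_k(\mathcal T)=\max\{d_0\cdots d_m:\ d\text{ is feasible and }1\le d_i\le k\}.$$

**Theorem 4.1 (Composition Law).** *Fix $m\ge2$, $L\ge1$, $\epsilon\in(0,\frac12]$ and $\theta\in(0,1]$. There are $c,C>0$, depending only on these parameters, such that every scheme of order $m$ satisfies the following for all $2\le k\le N$.*

1. *$\operatorname{err}_k(\mathcal T)\le Ck^m/V_k(\mathcal T)$.*
2. *If $\operatorname{err}_k(\mathcal T)\le\frac14$, then $\operatorname{err}_k(\mathcal T)+\frac1k\ge ck^{m-\theta}/V_k(\mathcal T)$.*
3. *For $m=2$, the factor $k^{-\theta}$ in the second claim can be replaced by $\ell^{-48}$.*

The proof occupies Sections 5–7. It passes through the *correlation*
$$\kappa(\mathcal T;n)=\sup_S\frac{\langle S,M\rangle^2}{\|S\|^2},$$
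where $S$ ranges over nonzero realizations of shape $n$. Padding with zeros shows that $\kappa$ is monotone in $n$, and $1\le\kappa\le n_0\cdots n_m$. Every random realization of shape at most $n$ satisfies
$$(\mathbb E\langle S,M\rangle)^2\le\kappa(\mathcal T;n)\,\mathbb E\|S\|^2.\tag{3}$$

## 5 Random Codes

In this section we show that correlation determines the error up to constants. We use Gaussian vertex codes in place of spherical ones. Recall that, for a standard Gaussian vector $g$, the variable $g^TXg$ has mean $\operatorname{tr}X$ and variance at most $2\|X\|^2$.

### 5.1 Resizing an Index

**Lemma 5.1 (Gaussian Code Properties).** *Let $\Gamma$ be a $b\times n$ standard Gaussian matrix, let $X$ be $n\times n$, and put $Y=\Gamma X\Gamma^T/\sqrt b$. Let $\pi$ project orthogonally onto the multiples of the identity. Then:*

1. *$\mathbb EY=(\operatorname{tr}X)I/\sqrt b$.*
2. *$(\operatorname{tr}X)^2\le\mathbb E\|\pi Y\|^2\le(\operatorname{tr}X)^2+2\|X\|^2$.*
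3. *$\mathbb E\|Y-\pi Y\|^2\le2(b-1)\|X\|^2$.*

*Proof.* The diagonal entries of $\sqrt b\,Y$ are independent, with mean $\operatorname{tr}X$ and a common variance $\sigma^2\le2\|X\|^2$. The other entries have mean zero and second moment $\|X\|^2$. The expectations in the last two claims are therefore $(\operatorname{tr}X)^2+\sigma^2/b$ and $(b-1)(\|X\|^2+\sigma^2/b)$. ∎

Applying this random map to index $i$ of a realization *resizes* that index to $b$. The last two claims compare positive semidefinite quadratic forms in $X$. We may therefore take their tensor products when several indices are resized independently.

**Corollary 5.2 (Resizing).** *Let $S$ be a nonzero realization of shape $n$. Obtain $n'$ by replacing $n_i$ with $b_i$ for $i\in J$. Then*
$$\kappa(\mathcal T;n')\ge\frac{2^{-|J|}\langle S,M\rangle^2}{\sum_{I\subseteq J}t_I(S)/b_I}.$$

*Proof.* The resized tensor $S'$ has $\mathbb E\langle S',M\rangle=\sqrt{b_J}\,\langle S,M\rangle$ and $\mathbb E\|S'\|^2\le\sum_{I\subseteq J}t_I(S)\prod_{i\in J\setminus I}2b_i$. Apply (3). ∎

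### 5.2 Error and Correlation

**Theorem 5.3 (Query Error).** *Let $\kappa=\kappa(\mathcal T;k,\dots,k)$. Then:*

1. *$\operatorname{err}_k(\mathcal T)\le3^{m+1}L^{2m}k^m/\kappa$.*
2. *If some code has error at most $v<1$, then*
$$\kappa\ge\frac{(1-\sqrt v)^2k^m}{2(1/k+4^mv)}.$$

*Proof.* Take a realization $S$ of shape $(k,\dots,k)$ with $\langle S,M\rangle=1$. Let $\Gamma_0,\dots,\Gamma_m$ be independent $k\times N$ standard Gaussian matrices, and use the score
$$S(\Gamma_0A_1\Gamma_1^T,\dots,\Gamma_{m-1}A_m\Gamma_m^T,\Gamma_mQ\Gamma_0^T).$$
Its arguments are tensor-product embeddings of the graphs and the query.

Put $H=A_1\otimes\cdots\otimes A_m\otimes Q$. The score is obtained from $S\otimes H$ by applying $Z\mapsto g_i^TZg_i$ at every index, where $g_i$ lists the entries of $\Gamma_i$. Split each of these functionals into its mean, which is the trace, and a centered part. The resulting products are uncorrelated. Hence the score has mean $\operatorname{tr}(A_1\cdots A_mQ)$ and variance at most
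$$\sum_{I\subsetneq\{0,\dots,m\}}2^{m+1-|I|}\,t_I(S)\,t_I(H).$$

If $j\ge1$ indices lie outside $I$, they cut the cycle of slots into $j$ arcs. Then $t_I(H)$ is the product of the squared norms of the matrix products along these arcs. Exactly one arc contains $Q$. Since $\|A_i\|^2\le k$, $\|A_i\|_{op}\le L$ and $\|Q\|=1$, we get $t_I(H)\le L^{2m}k^{j-1}$. By (1), $t_I(S)\le k^{m+1-j}\|S\|^2$. Summing and optimizing over $S$ proves the first claim.

For the second, restrict the code $S$ to $k$ vertices and put $\Delta=S-M$. Inputs consisting of a single path show that
$$\mathbb E\langle S,M\rangle\ge(1-\sqrt v)k^{m+1}.$$
Partition the $k^2$ possible edges into $k$ perfect matchings. Choose one matching for each operand, fix a query, and give all edges independent random signs.

A signed matching is a difference of two allowed graphs. By multilinearity and Minkowski's inequality, $\Delta$ has mean square at most $4^mv$ on these inputs. Averaging over the signs identifies this mean square with the expected sum of the squared coefficients of $\Delta$ on the chosen matchings. Summing over matchings and queries gives
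$$\mathbb E\|\Delta\|^2\le4^mv\,k^{m+2}.\tag{4}$$
Now use $\|S\|^2\le2k^{m+1}+2\|\Delta\|^2$ and (3). ∎

## 6 Binding Comparison: Edge Composition

We now show that the correlation of a single rule comes from an approximate matrix product inside it.

**Theorem 6.1 (Extraction).** *Let $T$ be a rule, let $n=(n_0,n_1,n_2)$ with $n_i\le k$, and put $\kappa=\kappa(T;n)$. For every $\epsilon\in(0,\frac12]$, the rule $\epsilon$-contains a shape $b\le n$ with*
$$b_0b_1b_2\ge c\,\epsilon^6\kappa/\ell^{48},$$
*where $c>0$ is absolute.*

*Proof.* Start with a realization $S$ having $\|S\|=1$ and $\langle S,M\rangle\ge\sqrt\kappa/2$. We will make all its partial traces small, and then resize it. Here "slot $i$" means the slot with no leg of index $i$. The $i$th *flattening* is $S$ viewed as a matrix whose rows are indexed by that slot.

**Step 1: the slots.** Decompose each slot using the projections onto the dyadic blocks of its flattening. One of the at most $(2\ell)^3$ resulting tensors retains a $(2\ell)^{-3}$ fraction of $\langle S,M\rangle$. Replace $S$ by that tensor.

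By (2), there are $\rho_i\ge1$ such that the $i$th flattening has rank at most $\rho_i$ and squared operator norm at most $1/\rho_i$. These properties, and $\|S\|\le1$, survive contractions applied to any slots.

**Step 2: the indices.** Put $\Phi(U_0,U_1,U_2)=\langle S,U_0\otimes U_1\otimes U_2\rangle$, where $U_i$ is a matrix placed on index $i$. For unit vectors $u,v\in\mathbb R^{n_0}$, let
$$\mu(u,v)=\max_{\|U_1\|_{op},\,\|U_2\|_{op}\le1}\Phi(uv^T,U_1,U_2).$$
We claim that any two orthonormal bases $(u_j)$, $(v_j)$ satisfy
$$\sum_j\mu(u_j,v_j)\le\sqrt\kappa.\tag{5}$$

Let $U_1^j,U_2^j$ attain the maxima. One leg of index 0 shares a slot with a leg of index 1, and the other shares a slot with a leg of index 2. Apply to these two slots of $M$ the maps
$$\sum_ju_je_j^T\otimes U_1^j,\qquad \sum_jv_je_j^T\otimes U_2^j,$$
transposing the $U$'s as the orientation of the legs requires. The result is $\sum_ju_jv_j^T\otimes U_1^j\otimes U_2^j$. Both maps are contractions. Moving their adjoints onto $S$ and applying (3) proves (5).

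Choose the bases greedily, so that $(u_j,v_j)$ maximizes $\mu$ subject to orthogonality to the earlier $u$'s and the earlier $v$'s, respectively. The maxima do not increase, so $\mu(u_j,v_j)\le\sqrt\kappa/j$.

Let $P_e$ and $P'_e$ project onto the spans of the $u_j$ and the $v_j$ with $j\ge2^e$. Then $\mu\le\sqrt\kappa/2^e$ on unit vectors from these two spaces. The identity is the sum of at most $\ell$ matrices
$$E_e=P_eP'_e-P_{e+1}P'_{e+1}=(P_e-P_{e+1})P'_e+P_{e+1}(P'_e-P'_{e+1}).$$
Each satisfies $E_e=P_eE_eP'_e$, $\operatorname{rank}E_e\le2^{e+1}$ and $\|E_e\|_{op}\le2$.

Make this construction for all three indices, using the same $\Phi$. Expand $\Phi(I,I,I)$ and keep the largest term. If the selected matrix at index $i$ has rank $p_i$, use its singular value decomposition to write it as $2X_iY_i^T$. Here $X_i,Y_i$ are $n_i\times p_i$ contractions with ranges in those of the corresponding $P_e,P'_e$.

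Apply $X_i^T$ and $Y_i^T$ to the two legs of index $i$. This gives a realization $R$ of shape $p\le n$, with $\|R\|\le1$ and
$$\kappa\ge w:=\langle R,M\rangle^2\ge\kappa/K^2,\qquad K=2(2\ell)^6.$$

**Step 3: the partial traces.** Tracing the two indices other than $i$ leaves a $p_i\times p_i$ matrix. By Step 2, its operator norm is at most $\sqrt\kappa/2^e\le2\sqrt\kappa/p_i$. Hence
$$t_{\{i\}^c}(R)\le4\kappa/p_i.\tag{6}$$

Next view $Z=\operatorname{tr}_iR$ as a square matrix, with rows indexed by the legs of slot $i$ and columns by their partner legs. Applying a map $B$ to slot $i$ gives $\langle BR,M\rangle=\operatorname{tr}(BZ)$. Take $B=Z^T$. By (3) and Step 1,
$$\|Z\|^2\le\sqrt\kappa\,\|Z^TR\|\le\sqrt{\kappa/\rho_i}\,\|Z\|.$$
Therefore
$$t_{\{i\}}(R)\le\kappa/\rho_i.\tag{7}$$

**Step 4: the shape.** Let $\Pi_i$ project slot $i$ onto the column space of the $i$th flattening of $R$, and let $r_i\le\rho_i$ be its rank. Cauchy–Schwarz gives $w\le\|(\Pi_0\otimes\Pi_1\otimes\Pi_2)M\|^2$. It follows that
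$$w\le p_0p_1p_2,\qquad w\le p_ir_i,\qquad w\le\sqrt{r_0r_1r_2}.\tag{8}$$
The first two bounds are $\|M\|^2$ and $\|\Pi_iM\|^2$. For the third, let $A,B,C$ range over orthonormal bases of the three column spaces, in cyclic order. Then
$$\sum_{A,B,C}\operatorname{tr}(ABC)^2=\operatorname{tr}\Big[\Big(\sum_AA\otimes A\Big)\Big(\sum_BB\otimes B\Big)\Big(\sum_CC\otimes C\Big)\Big].$$
The right side is at most the product of the three Frobenius norms, which is $\sqrt{r_0r_1r_2}$.

Each flattening rank is at most the product of the other two. Thus (8) also gives $w\le\rho_i\rho_j$ for $i\ne j$.

If $w\le1$, the shape $(1,1,1)$ proves the theorem. Otherwise put $\lambda_i=\max(1,w/\rho_i)$. The preceding bounds give $\lambda_i\le p_i$. They also give $\lambda_0\lambda_1\lambda_2\le w$, by considering how many $\lambda_i$ exceed one. Since $w\le p_0p_1p_2$, we can choose real numbers $\beta_i\in[\lambda_i,p_i]$ with product $w$. By (6), (7) and $\|R\|\le1$,
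$$\beta_J\,t_{J^c}(R)\le4\kappa\qquad\text{for every nonempty }J\subseteq\{0,1,2\}.\tag{9}$$

**Step 5: resizing.** Put $\eta=\epsilon^2/(1000K^2)$, and resize index $i$ to $b_i=\lceil\eta\beta_i\rceil\le p_i$. Split the result into eight orthogonal components $R_J$, by applying $1-\pi$ on $J$ and $\pi$ elsewhere.

The component $R_\emptyset$ is a multiple of $M$, and Lemma 5.1 gives $\mathbb E\|R_\emptyset\|^2\ge w$. For $J\ne\emptyset$, the same lemma gives
$$\mathbb E\|R_J\|^2\le8\prod_{i\in J}(b_i-1)\sum_{J'\supseteq J}t_{(J')^c}(R)\le128\eta\kappa.$$
Here we used $b_i-1\le\eta\beta_i$, $\beta_i\ge1$ and (9).

The seven error components have total expected squared norm at most $896\eta\kappa<\epsilon^2w$. Some outcome therefore satisfies $\sum_{J\ne\emptyset}\|R_J\|^2<\epsilon^2\|R_\emptyset\|^2$. Rescaling it shows that $T$ $\epsilon$-contains $b$. Finally, $b_0b_1b_2\ge\eta^3w\ge\epsilon^6\kappa/(10^9K^8)$. ∎

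## 7 Binding Comparison: Higher-Order Operations

In a longer chain, the intermediate vectors need not be embeddings of intermediate products. We show that the correlation can nevertheless be divided among the steps.

### 7.1 Splitting a Scheme

**Lemma 7.1 (Cost of a Trace).** *Suppose $R=BR_0$, where $B$ acts on one slot, and put $H=BB^T$. Let $I$ consist of one or both indices of that slot, and let $H_I$ be the partial trace of $H$ over the corresponding legs. Then $t_I(R)\le\|H_I\|_{op}\|R_0\|^2$.*

*Proof.* The linear map $W=\operatorname{tr}_I\circ B$ satisfies $WW^T=H_I\otimes\mathrm{Id}$. ∎

Let the root of $\mathcal T$ have rule $T$. Suppose it joins a scheme $\mathcal T_1$ on operands $1,\dots,h$ with a scheme $\mathcal T_2$ on the remaining operands. Fix a shape $n$ with all $n_i\le k$.

Write $\kappa_0(a,b,c)=\kappa(T;a,b,c)$. Write $\kappa_1(a,b)$ and $\kappa_2(b,c)$ for the correlations of the two subschemes, with the indicated outer sizes and with inner sizes taken from $n$.

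**Theorem 7.2 (Splitting).** *For every $\theta\in(0,1]$ there is $(a,b,c)\le(n_0,n_h,n_m)$ such that*
$$\kappa(\mathcal T;n)\le C_{m,\theta}\,k^\theta\,\kappa_0(a,b,c)\,\frac{\kappa_1(a,b)}{ab}\,\frac{\kappa_2(b,c)}{bc}.$$

*Proof.* Put $\kappa=\kappa(\mathcal T;n)$ and $\gamma=\theta/(8(m+3))$. In this proof, $\lesssim$ and $\gtrsim$ hide factors $(2\ell)^{O(1/\gamma)}$.

**Step 1: configurations.** Give $\mathcal T_1$ outer sizes $p,q$, and choose its linear maps. The linear functionals of its output form a space $\Xi$ of multilinear forms in $A_1,\dots,A_h$. Tracing the inner indices gives a map $\tau:\Xi\to\mathbb R^p\otimes\mathbb R^q$.

Call $F$ *admissible* for $\mathcal T_1$ if $F=\tau\Lambda$ for some such choice and some contraction $\Lambda$ into $\Xi$. Admissibility is preserved by contractions on the domain of $F$. It is also preserved by contractions on either output leg, since these can be absorbed into the encodings of $A_1$ and $A_h$. Moreover, $\|F\|^2\le\|\tau\|^2\le k^m$. Define admissibility for $\mathcal T_2$ in the same way.

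A *configuration* consists of:

- sizes $(p,q,r)\le(n_0,n_h,n_m)$;
- admissible maps $F_1,F_2$ for the two subschemes, with outer sizes $(p,q)$ and $(q,r)$;
- a restriction $S_0$ of $T$ with $\|S_0\|\le1$, whose three factors are the domains of $F_1,F_2$ and the space $\mathbb R^{r\times p}$.

Its *signal* and *size* are
$$s=|\langle(F_1\otimes F_2\otimes I)S_0,M\rangle|,\qquad z=pqr\,\|F_1\|\,\|F_2\|.$$
Always $s\le z\le k^{m+3}$.

A unit-norm realization of $\mathcal T$ gives a configuration with the same signal: expand it in orthonormal bases of its two spaces $\Xi$. In particular, some configuration has signal at least $\sqrt\kappa/2$.

Among configurations of positive signal, choose one for which $s/z^\gamma$ is at least half its supremum. Then $s^{1-\gamma}\ge s/z^\gamma\ge\sqrt\kappa/(4k^{\gamma(m+3)})$. Since $\kappa\ge1$ and $\gamma\le\frac12$,
$$s^2\ge\kappa/(256k^{\theta/2}).\tag{10}$$
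Every other configuration, with signal $s'$ and size $z'$, satisfies
$$s'\le2s\,(z'/z)^\gamma.\tag{11}$$

**Step 2: trimming.** Put $f_i=\|F_i\|$. Choose dyadic blocks $F'_1,F'_2$ that retain signal at least $s/(4\ell^2)$. Let $\rho_i$ be their parameters, let $P_i$ project onto their ranges, and put $g_i=f_i^2/\rho_i$. By (2),
$$\operatorname{tr}P_i\le\rho_i,\qquad\|F'_i\|_{op}^2\le g_i.$$

Define $\delta$ by $(2\delta)^\gamma=1/(48\ell^2)$. Each $P_i$ has two partial traces, one acting on each of its legs. On a leg of size $u$, fewer than $\delta u$ eigenvalues of this partial trace exceed $\rho_i/(\delta u)$. Remove the corresponding eigenvectors. At index $h$, remove the span of those coming from both $P_1$ and $P_2$. Let $\Pi_0,\Pi_h,\Pi_m$ project onto what remains.

Replacing $M$ by $\Pi_0\otimes\Pi_h\otimes\Pi_m$ changes the signal by three telescoping terms. Each nonzero term is, up to sign, the signal of a configuration in which one index is confined to its removed subspace. That configuration has size at most $2\delta z$. By (11), the total change is at most $6s(2\delta)^\gamma=s/(8\ell^2)$.

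Put
$$B_1=(\Pi_0\otimes\Pi_h)P_1,\qquad B_2=(\Pi_h\otimes\Pi_m)P_2,\qquad F''_i=B_iF'_i.$$
The maps $F''_i$ are admissible. With $S_0$, they have signal at least $s/(8\ell^2)$. Neither norm has increased, so (11) forces
$$\|F''_i\|\gtrsim f_i\qquad(i=1,2).\tag{12}$$

The operator $B_1B_1^T$ has trace at most $\rho_1$. Its partial traces acting on $\mathbb R^q$ and $\mathbb R^p$ have operator norms at most $\rho_1/(\delta q)$ and $\rho_1/(\delta p)$. By Lemma 7.1, any tensor $R=B_1R_0$ satisfies
$$t_{\{0\}}(R)\lesssim\frac{\rho_1}{q}\|R_0\|^2,\qquad t_{\{h\}}(R)\lesssim\frac{\rho_1}{p}\|R_0\|^2,\qquad t_{\{0,h\}}(R)\le\rho_1\|R_0\|^2.\tag{13}$$
The symmetric bounds hold for $B_2$. Now choose the positive integers
$$b=\min(q,\rho_1,\rho_2),\qquad a=\min(p,\lfloor\rho_1/b\rfloor),\qquad c=\min(r,\lfloor\rho_2/b\rfloor).$$

**Step 3: the subschemes.** Write $F''_1=\tau\Lambda$ with $\Lambda$ a contraction. The tensor
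$$R=\sum_j\Lambda e_j\otimes F''_1e_j,$$
with its second factor in the query slot, is a realization of $\mathcal T_1$. By (12), $\langle R,M\rangle=\|F''_1\|^2\gtrsim f_1^2$. Also $R=B_1R_0$, where $B_1$ acts on the query slot and $\|R_0\|\le f_1$. Corollary 5.2 and (13) give
$$\kappa_1(a,b)\gtrsim\frac{f_1^2}{1+\rho_1/(qa)+\rho_1/(pb)+\rho_1/(ab)}\ge\frac{g_1ab}{4}.$$
The last inequality uses $a\le p$, $b\le q$ and $ab\le\rho_1$. In the same way, $\kappa_2(b,c)\gtrsim g_2bc$.

**Step 4: the root.** Now let $R=(F''_1\otimes F''_2\otimes I)S_0$. This is a realization of $T$ with $|\langle R,M\rangle|\gtrsim s$. It has the form $(B_1\otimes B_2\otimes I)R_0$ with $\|R_0\|^2\le g_1g_2$. Writing $(b_0,b_h,b_m)=(a,b,c)$, we claim that
$$t_I(R)\lesssim g_1g_2\,b_I\qquad\text{for all }I\subseteq\{0,h,m\}.$$

By (1) and (13), tracing index 0 costs a factor $\lesssim\min(p,\rho_1/q)\le2a$. Likewise, tracing index $m$ costs $\lesssim c$. These bounds combine, because $\operatorname{tr}_0$ commutes with $B_2$ and $\operatorname{tr}_m$ commutes with $B_1$. This proves the claim when $h\notin I$. When $h\in I$, there are three cases.

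- If $b=q$, trace $h$ last, at cost $q$ by (1).
- If $b=\rho_1$, first trace $m$ if required. Then trace $h$, or $0$ and $h$ together, at cost $\lesssim\rho_1=b$ by (13).
- If $b=\rho_2$, use the symmetric argument.

Corollary 5.2 now gives $\kappa_0(a,b,c)\gtrsim s^2/(g_1g_2)$. Multiply this by the bounds of Step 3 and use (10). The logarithmic factors are at most $C_{m,\theta}k^{\theta/2}$. ∎

### 7.2 Volume and Correlation

**Theorem 7.3 (Extraction at Every Order).** *Let $\mathcal T$ have order $m$, let all $n_i\le k$, and fix $\epsilon\in(0,\frac12]$ and $\theta\in(0,1]$. Then:*

1. *Some feasible $d\le n$ has $d_0\cdots d_m\ge c_{m,\epsilon,\theta}\,k^{-\theta}\kappa(\mathcal T;n)$.*
2. *Every feasible $d\le n$ has $d_0\cdots d_m\le9^{m-1}\kappa(\mathcal T;n)$.*

*Proof.* We prove the first claim by induction. For $m=1$, take $d=n$. Otherwise, take $(a,b,c)$ from Theorem 7.2 with parameter $\theta/4$.

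Apply Theorem 6.1 to the root, and the induction hypothesis with parameter $\theta/4$ to the subschemes. This gives feasible shapes
$$(a_0,b_0,c_0),\qquad(a_1,\dots,b_1),\qquad(b_2,\dots,c_2),$$
with $a_i\le a$, $b_i\le b$ and $c_i\le c$. Their volumes are at least a constant times $k^{-\theta/4}$ times $\kappa_0,\kappa_1,\kappa_2$, respectively. Keep the inner sizes, and put
$$d_0=\min(a_0,a_1)\ge\frac{a_0a_1}{a},\quad d_h=\min(b_0,b_1,b_2)\ge\frac{b_0b_1b_2}{b^2},\quad d_m=\min(c_0,c_2)\ge\frac{c_0c_2}{c}.$$
This shape is feasible, because containment passes to smaller shapes. Its volume is at least the product of the three volumes divided by $ab^2c$. Theorem 7.2 finishes the induction.

For the second claim, choose at each node $v$ a realization $S_v$ of shape $(d_i,d_h,d_j)$ within relative distance $\epsilon$ of $M$. Conjugate each of its three indices by a uniformly random signed permutation, independently across indices and nodes. Then $\mathbb ES_v=\phi_vM$ with $\phi_v\ge1-\epsilon$. Viewing $S_v$ as a matrix with rows indexed by its output, we also have
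$$\mathbb ES_vS_v^T=\frac{\|S_v\|^2}{d_id_j}I\preceq(1+\epsilon)^2d_hI.$$

Compose these bilinear maps along the tree. The matrix of a subtree is $W_v=S_v(W_u\otimes W_{u'})$, where $u,u'$ are the children of $v$ and $W=I$ at a leaf. By independence and induction, the resulting realization $S$ satisfies
$$\mathbb E\langle S,M\rangle\ge(1-\epsilon)^{m-1}d_0\cdots d_m,\qquad\mathbb E\|S\|^2\le(1+\epsilon)^{2(m-1)}d_0\cdots d_m.$$
Apply (3). ∎

*Proof of Theorem 4.1.* The first claim combines Theorems 5.3(1) and 7.3(2). For the second, let $v$ decrease to $\operatorname{err}_k(\mathcal T)$ in Theorem 5.3(2), and apply Theorem 7.3(1). For the third, apply Theorem 6.1 instead. ∎

## 8 Binding Comparison Summary

We say that a scheme *composes $k$ edges* if $\operatorname{err}_k\le\frac14$. The parameters $m,L,\epsilon$ are fixed in this section.

### 8.1 General Memory-Capacity Scaling

Theorem 4.1 shows that the scaling sketched in [1] is optimal. It also describes the schemes that attain it.

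**Corollary 8.1 (Optimal Schemes).** *Suppose every rule of an order-$m$ scheme has inputs and output of dimension at most $D$.*

1. *If the scheme composes $k$ edges, then $k\le D^{(m+1)/2m+o(1)}$. The matrix product composes $\Omega(D^{(m+1)/2m})$ edges.*
2. *If a sequence of schemes composes $D^{(m+1)/2m-o(1)}$ edges, it has feasible shapes with $d_id_{i+1}=D^{1-o(1)}$ for all $i$ modulo $m+1$.*
3. *If in addition $m$ is even, every rule $\epsilon$-contains $(d,d,d)$ with $d=D^{1/2-o(1)}$.*

*Proof.* In shape $(a,b,c)$, the flattening of $M$ at its $a\times b$ slot has $ab$ equal singular values. An approximation of rank at most $D$ and relative error $\epsilon$ therefore needs $(1-\epsilon^2)ab\le D$. Thus every feasible shape has $d_id_{i+1}\le4D/3$ cyclically, and $V_k\le(4D/3)^{(m+1)/2}$. Theorem 4.1 gives both parts of the first claim.

Under the second hypothesis, it gives $V_k\ge D^{(m+1)/2-o(1)}$. All $m+1$ cyclic inequalities must then be tight up to $D^{o(1)}$. For even $m$ the cycle is odd, which forces every $d_i=D^{1/2+o(1)}$. ∎

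### 8.2 Tensor Product and Other Binding Operations

The restrictions of the Hadamard product on $\mathbb R^D$ are exactly the tensors of rank at most $D$. It therefore contains $(d,d,d)$ with $d=D^{1/\omega-o(1)}$, where $\omega$ is the matrix multiplication exponent. By Theorem 4.1, it composes $D^{(m+1)/(m\omega)-o(1)}$ edges.

For $m=2$, Strassen's algorithm already beats the Rademacher capacity $D^{1/2}$. The bound $\omega\le9/4$ announced in [16] gives $D^{2/3-o(1)}$. Such gains cannot survive a constant level of noise, however, and tolerance of noise is a basic aim of HDC.

**Theorem 8.2 (Noisy Composition).** *Let $m=2$ and $0<\eta\le1$. Suppose the first embedding $x\in\mathbb R^D$ is replaced by $x+\eta\|x\|g/\sqrt D$, where $g$ is an independent standard Gaussian vector.*

1. *Suppose $\mathbb R^D$ has an orthonormal basis $(u_j)$ such that every map $y\mapsto u_j\circ y$ has rank at most $q$. Then every code with error at most $\frac14$ has $k\le4\sqrt{qD}/\eta$.*
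2. *The matrix product still composes $\Omega(D^{3/4})$ edges.*

We may take $q=1$ for the Hadamard product. Using the real Fourier basis, we may take $q=2$ for circular convolution and correlation.

*Proof.* Let $X,Y,Z$ encode the two operands and the query, restricted to $k$ vertices. Let $R(B,Q)\in\mathbb R^D$ have coordinates $R_j(B,Q)=T(u_j,Y(B),Z(Q))$. The noise has mean zero, and adds
$$\eta^2\,\mathbb E\|X(A)\otimes R(B,Q)\|^2/D$$
to the error. The matching-and-sign argument for (4), applied to this vector-valued multilinear map, gives $\mathbb E[\|X\|^2\|R\|^2]\le4k^4D/\eta^2$.

Each bilinear form $R_j$ has rank at most $q$. Tracing the index shared by $B$ and $Q$ does not increase the norm of a rank-one form. By the singular value decomposition, it increases the norm of $R_j$ by a factor of at most $\sqrt q$. The noiseless code tensor $S$ therefore satisfies $|\langle S,M\rangle|\le\sqrt q\,\|X\|\|R\|$. Single-path inputs give $\mathbb E\langle S,M\rangle\ge k^3/2$, proving the first claim.

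For the second, let $d=\sqrt D\le k$, and use $d\times N$ Gaussian codes:
$$x=\Gamma_0A\Gamma_1^T,\qquad y=\Gamma_1B\Gamma_2^T,\qquad z=\Gamma_2Q\Gamma_0^T.$$
The score $\operatorname{tr}(xyz)/d^3$ has error $O(k^2/d^3)$, by the proof of Theorem 5.3. The noise adds $\eta^2d^{-8}\,\mathbb E[\|x\|^2\|yz\|^2]$. Direct calculation gives
$$\mathbb E\|x\|^2\le kd^2,\qquad \mathbb E\|yz\|^2\le d^2\big((d^2+d)L+dk\big)=O(kd^3).$$
Cauchy–Schwarz and the equivalence of second and fourth moments for Gaussian polynomials of bounded degree bound the added error by $O(k^2/d^3)$. ∎

## 9 Conclusion

For bounded-degree graphs and any fixed order, the mean-square accuracy of a bilinear scheme is governed by the approximate matrix products that its rules contain. In the error range of Theorem 4.1, no choice of edge codes improves by more than $k^{o(1)}$ on tensor products of Gaussian vertex codes followed by linear maps. Under constant relative noise, the matrix product composes two graphs with polynomially more edges than the Hadamard product or convolution can, whatever codes those operations use.

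Our model does not charge for linear maps or cover nonlinear cleanup between steps. We do not know whether the loss can be made polylogarithmic for $m\ge3$, or whether a similar classification holds when queries need only succeed with constant probability.
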